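# Rank Minimization via Error Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Meka, Jain, Caramanis and Dhillon showed that an oracle for rank minimization under one trace constraint suffices to handle any number of them, if one accepts violations of size $\epsilon$ and a factor $O(\Delta^2D^2/\epsilon^2)$ in the rank. Their proof uses a regret bound for online convex programming. We prove the same guarantee from one difference-of-squares identity. The algorithm behind our proof pairs each low-rank answer of the oracle with a point of the constraint polyhedron, and carries their difference forward to the next round. It needs no regret bound, step size or dual domain. The conclusion is also stronger: after $T$ oracle calls, the output lies within Frobenius distance $D/\sqrt T$ of the polyhedron itself.

## 1. Introduction

Many learning problems ask for a matrix of small rank that obeys a long list of linear inequalities and lies in a simple convex set. Given $A_1,\dots,A_m\in\mathbb R^{n\times n}$, reals $b_1,\dots,b_m$ and a bounded convex set $\mathcal C\subseteq\mathbb R^{n\times n}$, Meka et al. (2008) study the problem

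$$\min\ \operatorname{rank}(X)\quad\text{s.t.}\quad X\in\mathcal P\cap\mathcal C,\qquad \mathcal P=\{X:\operatorname{Tr}(A_iX)\ge b_i,\ 1\le i\le m\}.\tag{RMP}$$

Write $k^*$ for the optimal rank, with $k^*=\infty$ for an infeasible instance, and put

$$D=\sup_{X\in\mathcal C}\|X\|_F,\qquad \Delta=\max_i\big(\|A_i\|_F+|b_i|\big).$$

Their main result (Theorem 4.2 of that paper) assumes an oracle for the case $m=1$. With $O(\Delta^2D^2/\epsilon^2)$ oracle calls and as many Euclidean projections, it computes a matrix in $\mathcal C$ of rank $O(\Delta^2D^2/\epsilon^2)\,k^*$ that violates no inequality by more than $\epsilon$.

This paper contributes the following.

- We give a short, self-contained proof of this guarantee, with the explicit factor $\lceil\Delta^2D^2/\epsilon^2\rceil$ (Section 4.1). The simplification comes from changing the iteration. The oracle is the same, and a round still consists of one oracle call and one projection.
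- The same proof bounds the distance from the output to $\mathcal P$. This bound does not depend on the $b_i$ or on how $\mathcal P$ is described.

## 2. Related Work and Background

Meka et al. (2008) query the oracle with inequalities implied by the constraints, note that every answer has rank at most $k^*$, and average the answers. We keep this idea. The remaining task is to choose the queries so that the average is nearly feasible. They choose them by multiplicative weights, which costs a logarithmic factor, or by the online gradient method of Zinkevich (2003). We know of no later proof written for their theorem. Averaging low-rank matrices is also the basis of conditional gradient methods (Hazan, 2008), which assume a linear optimization oracle.

### 2.1. Approachability

Steering an average toward a convex set by means of halfspaces is the approachability problem of Blackwell (1956). Its connection with regret is developed by Abernethy et al. (2011) and Shimkin (2016). The use of a squared norm that grows by at most a constant per round goes back to Blackwell, and is familiar from the perceptron (Novikoff, 1962).

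The closest argument to ours is that of Bernstein and Shimkin (2015). They pair each payoff with a point of the target set and bound the accumulated difference, and we use the same bookkeeping. Braun et al. (2022) similarly keep one average in each of two convex sets. Our proof differs in the choice of target point and halfspace, which removes the need to bound the target points.

### 2.2. Error Diffusion

The rule "round to the nearest allowed point and carry the error forward" comes from digital halftoning (Floyd & Steinberg, 1976; Adler et al., 2005). There the inputs are given. Here the oracle produces them in response to the error. When the allowed set is a convex cone, the resulting recursion is the one behind regret matching$^+$ and its conic extensions (Tammelin, 2014; Grand-Clément & Kroer, 2021; Kwon, 2026). The conic theory reaches general convex targets by adding a coordinate, whereas we run the recursion directly on $\mathcal P$.

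## 3. Computational Complexity

Meka et al. (2008) show that the optimal rank is hard to approximate when the constraints must hold exactly. We do not use that result, but it motivates their relaxed goal.

**Definition 3.1** (Meka et al., 2008). *For $c\ge1$, a matrix $\overline X\in\mathcal C$ is a $(c,\epsilon)$-approximate solution to* RMP *if $\operatorname{rank}(\overline X)\le c\,k^*$ and $\operatorname{Tr}(A_i\overline X)\ge b_i-\epsilon$ for every $i$.*

## 4. Methodology

We write $\langle U,V\rangle=\operatorname{Tr}(U^{\top}V)$, and $\|\cdot\|$ for the Frobenius norm. The set $\mathcal C$ is accessed only through the oracle of Meka et al. (2008). On input $(A,b)$, it returns an optimal solution of

$$\mathcal O:\qquad \min\ \operatorname{rank}(X)\quad\text{s.t.}\quad\operatorname{Tr}(AX)\ge b,\quad X\in\mathcal C,\tag{1}$$

or reports that (1) is infeasible.

### 4.1. Rank Minimization via Error Diffusion

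Algorithm 1 builds low-rank matrices $X_t\in\mathcal C$ alongside matrices $Y_t\in\mathcal P$. The residual $R_t$ is the difference of their sums.

> **Algorithm 1** RMP-ED (Error Diffusion)
>
> **Require:** the polyhedron $\mathcal P$, the oracle $\mathcal O$, an integer $T\ge1$.
>
> Set $R_0=0$. **For** $t=1,\dots,T$:
>
> 1. Let $Y_t$ be the point of $\mathcal P$ nearest to $R_{t-1}$.
> 2. Obtain $X_t$ from $\mathcal O$ with the single constraint $\langle R_{t-1}-Y_t,\ X-Y_t\rangle\le0$.
> 3. Set $R_t=R_{t-1}+X_t-Y_t$.
>
> **Return** $\overline X=\frac1T\sum_tX_t$. If $\mathcal P$ is empty or a query is infeasible, return "infeasible" instead.

Step 2 is problem (1) with $A=(Y_t-R_{t-1})^{\top}$ and $b=\operatorname{Tr}(AY_t)$. If $R_{t-1}\in\mathcal P$, the constraint reads $0\le0$ and needs no separate treatment.

**Theorem 4.1.** *Algorithm 1 reports infeasibility only if* RMP *is infeasible. Otherwise its output satisfies*

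$$\overline X\in\mathcal C,\qquad \operatorname{rank}(\overline X)\le Tk^*,\qquad \operatorname{dist}(\overline X,\mathcal P)\le D/\sqrt T.$$

*In particular, for $T=\lceil\Delta^2D^2/\epsilon^2\rceil$ the output is a $(T,\epsilon)$-approximate solution to* RMP.

*Proof.* Every $Z\in\mathcal P$ satisfies the constraint in step 2. Indeed, $\mathcal P$ contains the segment from $Y_t$ to $Z$, so $\|R_{t-1}-Y_t-s(Z-Y_t)\|^2$ is minimized over $s\in[0,1]$ at $s=0$. Its derivative there, $-2\langle R_{t-1}-Y_t,Z-Y_t\rangle$, is therefore nonnegative.

Each query is thus a relaxation of RMP. It is feasible whenever RMP is, and $\operatorname{rank}(X_t)\le k^*$. Hence $\operatorname{rank}(\overline X)\le Tk^*$ by subadditivity, and $\overline X\in\mathcal C$ by convexity.

Now factor a difference of squares:

$$\begin{aligned}\|R_t\|^2-\|R_{t-1}\|^2&=\big\langle 2(R_{t-1}-Y_t)+(X_t+Y_t),\ X_t-Y_t\big\rangle\\&=2\underbrace{\langle R_{t-1}-Y_t,\ X_t-Y_t\rangle}_{\le\,0\text{ by step 2}}+\|X_t\|^2-\|Y_t\|^2\ \le\ D^2.\end{aligned}\tag{2}$$

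Summing gives $\|R_T\|\le D\sqrt T$. The average $\overline Y=\frac1T\sum_tY_t$ lies in $\mathcal P$, and $\overline X-\overline Y=R_T/T$. This proves the distance bound. Finally, by Cauchy–Schwarz,

$$\operatorname{Tr}(A_i\overline X)\ \ge\ \operatorname{Tr}(A_i\overline Y)-\|A_i\|\,\|\overline X-\overline Y\|\ \ge\ b_i-\|A_i\|D/\sqrt T,\tag{3}$$

which is at least $b_i-\epsilon$ for the stated $T$. □

**Running time:** By Lagrange duality, step 1 gives $Y_t=R_{t-1}+\sum_i\lambda_iA_i^{\top}$, where $\lambda$ solves

$$\min_{\lambda\ge0}\ \tfrac12\Big\|\sum_i\lambda_iA_i\Big\|^2-\sum_i\lambda_i\big(b_i-\operatorname{Tr}(A_iR_{t-1})\big).$$

This is a convex quadratic program in $m$ variables, as is the projection in each round of Meka et al. (2008). The total time is $O\big(T(T_{\mathcal O}+T_{QP}+mn^2)\big)$, where $T_{\mathcal O}$ is the cost of an oracle call and $T_{QP}$ is the cost of forming and solving the program. Their bound has the same form.

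Convex quadratic programs with rational data are exactly solvable in time polynomial in their encoding length (Kozlov et al., 1980). To keep that length bounded across rounds, one may truncate the entries of each $R_t$ toward zero, to multiples of some $\delta>0$. Truncation cannot increase $\|R_t\|$, and it adds at most $n\delta$ to the distance bound.

### 4.2. The Original OCP Iteration

The proof of the guarantee is complete. Meka et al. (2008) phrase their theorem in terms of their own iteration, RMP-OCP, so we also verify it in that form. The argument below is theirs, with the regret analysis of Zinkevich (2003) written out. We claim no novelty for it, and it shows what identity (2) replaces.

Let $K$ be the convex hull of the pairs $(A_i,b_i)$, with the Euclidean norm, and let $z_1$ be their mean. Assume, as they do, that $D\ge1$. RMP-OCP obtains $X_t$ by querying $z_t$. It then projects $z_t-\eta_tg_t$ onto $K$ to get $z_{t+1}$, where $g_t=(X_t^{\top},-1)$ and $\eta_t=\Delta/(2D\sqrt t)$.

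**Proposition 4.2.** *On a feasible instance, the average of the first $T$ answers in RMP-OCP is a $(T,\,5\Delta D/\sqrt T)$-approximate solution.*

*Proof.* Every query is a relaxation of RMP, so $\overline X\in\mathcal C$ and $\operatorname{rank}(\overline X)\le Tk^*$. Fix $z=(A_i,b_i)$ and set $d_t=\|z_t-z\|^2\le4\Delta^2$. We have $\langle g_t,z_t\rangle\ge0$ and $\|g_t\|^2\le2D^2$. Projection onto $K$ does not increase the distance to $z$, so

$$d_{t+1}\le d_t-2\eta_t\langle g_t,z_t-z\rangle+\eta_t^2\|g_t\|^2\le d_t+2\eta_t\langle g_t,z\rangle+2\eta_t^2D^2.$$

Divide by $\eta_t$ and sum by parts, using that $1/\eta_t$ increases:

$$\begin{aligned}2T\big(b_i-\operatorname{Tr}(A_i\overline X)\big)&\le\frac{d_1}{\eta_1}+\sum_{t=2}^Td_t\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Big)+2D^2\sum_{t=1}^T\eta_t\\&\le\frac{4\Delta^2}{\eta_T}+\Delta D\sum_{t=1}^Tt^{-1/2}\ \le\ 10\,\Delta D\sqrt T.\qquad\square\end{aligned}$$

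### 4.3. Discussion

**Oracle:** By complementary slackness, the query in step 2 equals $\sum_i\lambda_i(A_i,b_i)$. Algorithm 1 therefore asks only about nonnegative combinations of the given constraints, as the earlier algorithms do.

**Comparison of the proofs:** The regret proof passes to the space of constraints and tracks the distance to a comparator for each constraint. It bounds a diameter and a gradient, sums by parts, and balances two error terms through the step sizes. Theorem 4.1 needs none of these steps, because the quantity it tracks is already the error: $R_T=T(\overline X-\overline Y)$.

One could also specialize the approachability arguments of Section 2 to RMP. They are closer in length to ours, but each has steps that (2) avoids.

- Blackwell's argument projects the running average and solves a recursion with weights depending on $t$. It also needs a separate bound on the distance from $X_t$ to the projected point.
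- The argument of Bernstein and Shimkin uses $R_{t-1}$ as the normal of the halfspace, which leaves the term $\|X_t-Y_t\|^2$. The possibly unbounded set $\mathcal P$ must first be cut down to a compact one, both to define $Y_t$ and to bound that term.
- The conic arguments lift the problem to a cone, apply Moreau's decomposition, and translate the estimate back.

With the normal $R_{t-1}-Y_t$, the leftover term is $\|X_t\|^2-\|Y_t\|^2$. The target point appears with a minus sign, so its size never has to be estimated.

**Strength of the conclusion:** Closeness to $\mathcal P$ implies small violations by (3), but the converse fails. For two entries $x,y$ of $X$, consider the constraints $\theta x+y\ge\theta$ and $\theta x-y\ge\theta$ with $\theta>0$ small. The zero matrix violates each by only $\theta$, yet its distance from $\mathcal P$ is $1$.

**Limitations:** Like RMP-OCP, Algorithm 1 solves a quadratic program in every round. The multiplicative weights algorithm of Meka et al. (2008) has a weaker rank bound but cheaper rounds.

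The distance bound $D/\sqrt T$ cannot be improved, uniformly in $n$, by any method that averages $T$ oracle answers. Take $\mathcal P=\{I/n\}$ and let $\mathcal C$ be the positive semidefinite matrices of trace one, so that $D=1$. A linear function attains its maximum over $\mathcal C$ at a rank-one matrix, so every answer has rank one. An average of $T$ answers has trace one and rank at most $T$. Hence $\|\overline X-I/n\|^2=\|\overline X\|^2-1/n\ge1/T-1/n$.

## 5. Low-rank Kernel Learning

In the kernel learning problem of Meka et al. (2008), $\mathcal C$ consists of the positive semidefinite matrices of norm at most $1$. The pairwise distance constraints have matrices of norm $2$ and thresholds $\ell$ and $u$. One further constraint, $\operatorname{Tr}(K_0X)\ge\beta$ with $\|K_0\|=1$, keeps the solution near a baseline kernel.

For $0\le\beta<1$, this last constraint forces $\|Y_t\|\ge\beta$, so the bound $D^2$ in (2) improves to $1-\beta^2$. Algorithm 1 therefore yields a $\big(\lceil4(1-\beta^2)/\epsilon^2\rceil,\epsilon\big)$-approximate kernel. The factor stated in the earlier paper is $O\big((1+u^2+\ell^2)/\epsilon^2\big)$.

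## 6. Conclusion

The approximation theorem of Meka et al. (2008) follows from the nearest-point inequality and identity (2), with an explicit constant and a sharp bound on the distance to the polyhedron. We leave open whether an equally short argument gives the same rank bound using only the cheap rounds of multiplicative weights.
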